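# A Short Proof for the Masked VPN Problem with a Cycle Mask

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the masked VPN problem, one must route between terminals, and reserve capacity at least cost, so that every fractional matching of a given *mask graph* can be carried. Bosman and Olver showed that if the mask graph is a cycle, then some optimal solution routes through one hub per terminal, and can be found in polynomial time. We give a short, self-contained proof of this theorem, for arbitrary undirected networks with nonnegative edge costs. The proof rests on one observation: the routing paths can be cut back to prefixes such that consecutive prefixes share a vertex but no edge. It needs no duality, integrality or $T$-join arguments.

**Keywords and phrases** robust network design, VPN problem, capped hose model, fixed points

## 1 Introduction

Robust network design [1] asks for routing paths and edge capacities that can carry every traffic pattern in a prescribed set. In the symmetric *hose model* [5, 6], this set is defined by a bound on the total traffic at each terminal. The resulting *VPN problem* can be solved in polynomial time, by a theorem of Goyal, Olver and Shepherd [8]. The *capped hose model* of Fréchette et al. [7] also bounds the traffic of each pair, which makes the problem APX-hard.

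Bosman and Olver [2] studied the case in which every terminal has bound 1, and a mask graph $H$ on the terminals lists the pairs that may exchange traffic. They call this the *masked VPN problem*, and their main result is the following.

▶ **Theorem 1** (Bosman and Olver [2]). *If the mask graph $H$ is a cycle, an optimal solution to the masked VPN problem can be computed in polynomial time.*

The algorithm chooses a hub for each terminal, joins each terminal to its hub, and joins the hubs in a ring. The best hubs are easy to compute, and the work lies in showing that no other routing is cheaper. The proof in [2], the only one we know of, passes to a dual formulation and shows that it has an integral optimum. It converts this optimum into a system of $T$-joins, normalizes the system by two exchange arguments, and then repeatedly rotates and renormalizes it until the hubs emerge.

We give a proof that finds the hubs directly on the given routing paths. We cut each path back to a prefix, so that consecutive prefixes share a vertex but no edge. Since they share no edge, the prefixes fit within the reserved capacity. Since they share a vertex, they contain a ring of hubs. The prefixes come from an elementary fixed point argument on a single path.

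Several ingredients have precedents. The hubbed structure and the algorithm are from [2]. Solutions in which each terminal owns a connected subgraph meeting those of its partners appear there, and earlier in Iglesias et al. [9]. Cutting paths back to initial segments that end on other paths is a device used by Diestel and Thomassen [4] to prove Pym's linkage theorem. Our Lemma 6 adapts standard arguments on discrete fixed points [10, 11] and set-valued maps [3, 12]. None of these results is assumed below.

## 2 Problem definition and preliminaries

We are given a connected undirected graph $G=(V,E)$, costs $c:E\to\mathbb{R}_{\ge 0}$, and terminals $1,\dots,k\in V$, numbered along the cycle $H$. Indices are read modulo $k$. Writing $D_i$ for the demand between $i$ and $i+1$, the set of admissible demands is

$$\mathcal{U}=\{D\in\mathbb{R}_{\ge0}^k : D_{i-1}+D_i\le 1\text{ for all } i\}.$$

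A *solution* consists of a walk $P_i$ from $i$ to $i+1$ for each $i$. It requires capacity

$$u(e)=\max_{D\in\mathcal{U}}\ \sum_{i\,:\,e\in P_i}D_i \tag{1}$$

on edge $e$. We wish to minimize its *cost* $\sum_e c(e)u(e)$.

Paths are always simple, and are ordered from their first vertex to their last. A single vertex counts as a path. Edges remain undirected, so two paths may share an edge while traversing it in opposite directions. We write $c(P)$ for the total cost of the edges of a path $P$, and $\mathrm{sp}$ for shortest path distance under $c$. For a vertex $v$ of $P$, the *prefix* $P[v]$ is the part of $P$ from its first vertex to $v$. An *interval* of $P$ is a nonempty set of consecutive vertices of $P$.

## 3 The cycle case

Let $\boldsymbol h=(h_1,\dots,h_k)\in V^k$ be a choice of *hubs*, not necessarily distinct. Fix a shortest $i$-$h_i$-path $L_i$ and a shortest $h_i$-$h_{i+1}$-path $M_i$ for each $i$. The *hubbed solution* for $\boldsymbol h$ routes from $i$ to $i+1$ along $L_i$, then $M_i$, then $L_{i+1}$ in reverse. For any $D\in\mathcal U$, the path $L_i$ carries $D_{i-1}+D_i\le1$ units of traffic and $M_i$ carries $D_i\le 1$. So this solution costs at most

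$$\Phi(\boldsymbol h)=\sum_{i=1}^k\big(\mathrm{sp}(i,h_i)+\mathrm{sp}(h_i,h_{i+1})\big).$$

We will prove the structure theorem of Bosman and Olver [2, Theorem 3] in the following form.

▶ **Theorem 2** (Hubbed solution). *Let $H$ be a cycle. For every solution there is a choice of hubs $\boldsymbol h$ such that $\Phi(\boldsymbol h)$ is at most the cost of that solution. Consequently, the hubbed solution for any minimizer of $\Phi$ is optimal.*

Theorem 1 follows by dynamic programming, as in [2]. For $r,v\in V$, put $\zeta_1(r,v)=\mathrm{sp}(1,v)+\mathrm{sp}(r,v)$ and

$$\zeta_i(r,v)=\mathrm{sp}(i,v)+\min_{w\in V}\big(\zeta_{i-1}(r,w)+\mathrm{sp}(w,v)\big)\qquad(2\le i\le k).$$

Then $\zeta_k(r,r)$ is the minimum of $\Phi(\boldsymbol h)$ subject to $h_k=r$. A minimizer of $\Phi$ can therefore be found with $O(k|V|^3)$ arithmetic operations.

### 3.1 Overview

▶ **Definition 3.** Two paths *touch* if they have at least one vertex in common, but no edge.

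▶ **Lemma 4** (Prefix Lemma). *For each $i$, let $P_i$ be a path from $i$ to $i+1$. Then there are prefixes $Q_i$ of $P_i$ such that $Q_i$ touches $Q_{i+1}$ for every $i$ modulo $k$.*

We prove this lemma in Section 3.2, and deduce Theorem 2 in Section 3.3.

The idea is easiest to see for even $k$. Given $Q_{i+1}$, we obtain a prefix $Q_i$ touching it by following $P_i$ until it first meets $Q_{i+1}$. Lengthening $Q_{i+1}$ can only shorten $Q_i$. Going once around an even cycle thus gives an order-preserving map from the prefixes of $P_1$ to themselves, and such a map has a fixed point. To handle all $k$ at once, we keep track of *all* prefixes of $P_i$ that touch $Q_{i+1}$, not only the shortest.

### 3.2 Touching prefixes

▶ **Definition 5.** Let $P$ and $P'$ be paths in $G$. A *gapless map* from $P$ to $P'$ assigns an interval $F(v)$ of $P'$ to each vertex $v$ of $P$, so that every edge $vw$ of $P$ satisfies at least one of the following:

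- **(i)** $F(v)\cap F(w)\neq\emptyset$;
- **(ii)** $vw$ is also an edge of $P'$, with $v\in F(v)$ and $w\in F(w)$.

Maps are composed by the usual rule $(F'\circ F)(v)=\bigcup_{x\in F(v)}F'(x)$.

▶ **Lemma 6.**

- **(a)** *A composition of gapless maps is gapless.*
- **(b)** *If $F$ is a gapless map from a path to itself, then $v\in F(v)$ for some vertex $v$.*

**Proof.** (a) Let $F$ map $P$ to $P'$, and let $F'$ map $P'$ to $P''$. For each edge $xy$ of $P'$, either of (i) and (ii) makes $F'(x)\cup F'(y)$ an interval. As $F(v)$ is an interval, so is $(F'\circ F)(v)$.

Now let $vw$ be an edge of $P$. If it satisfies (i) for $F$, then it satisfies (i) for $F'\circ F$. Otherwise, by (ii), it is an edge of $P'$, and

$$F'(v)\subseteq(F'\circ F)(v),\qquad F'(w)\subseteq(F'\circ F)(w).$$

So whichever condition $vw$ satisfies for $F'$, it also satisfies for $F'\circ F$.

(b) Suppose not. Then each interval $F(v)$ lies wholly after $v$ or wholly before $v$. The former holds at the first vertex and the latter at the last. Hence there is a vertex $v$, with successor $w$, such that $F(v)$ lies after $v$ and $F(w)$ lies before $w$. The edge $vw$ satisfies neither (i) nor (ii). ◀

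**Proof of Lemma 4.** For each vertex $v$ of $P_{i+1}$, let

$$F_i(v)=\{x\in V(P_i): P_i[x]\text{ touches }P_{i+1}[v]\}.$$

We claim that $F_i$ is a gapless map from $P_{i+1}$ to $P_i$.

Fix $v$, and let $a$ be the first vertex of $P_i$ that lies on $P_{i+1}[v]$. It exists because both paths contain $i+1$. The only common vertex of $P_i[a]$ and $P_{i+1}[v]$ is $a$, so $a\in F_i(v)$. The set $F_i(v)$ starts at $a$ and extends along $P_i$ for as long as no edge of $P_{i+1}[v]$ has been traversed. It is therefore an interval.

Next, suppose that $v$ has a successor $w$ on $P_{i+1}$. If $a\in F_i(w)$, then (i) holds. Otherwise $P_i[a]$ shares an edge with $P_{i+1}[w]$, and this can only be the new edge $vw$. Then $v$ lies on both $P_i[a]$ and $P_{i+1}[v]$, so $v=a$, and $w$ immediately precedes $a$ on $P_i$. By the choice of $a$, the paths $P_i[w]$ and $P_{i+1}[w]$ have only the vertex $w$ in common. Thus $w\in F_i(w)$ and $v=a\in F_i(v)$, so (ii) holds. This proves the claim.

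By Lemma 6(a), $F=F_1\circ\dots\circ F_k$ is a gapless map from $P_{k+1}=P_1$ to itself. By Lemma 6(b), some vertex $v_1$ lies in $F(v_1)$. In other words, there are vertices $v_1,\dots,v_k,v_{k+1}=v_1$ with $v_i\in F_i(v_{i+1})$ for all $i$. The prefixes $Q_i=P_i[v_i]$ are as required. ◀

### 3.3 From touching prefixes to hubs

**Proof of Theorem 2.** Let $P_1,\dots,P_k$ be a solution, with capacities $u$. Replacing a walk by a path inside it with the same ends does not increase (1), so we may assume that each $P_i$ is a path. Take prefixes $Q_i$ as in Lemma 4.

For an edge $e$, the set $\{i:e\in Q_i\}$ contains no two cyclically consecutive indices, so its indicator vector lies in $\mathcal U$. Since $Q_i\subseteq P_i$, substituting this vector into (1) gives $u(e)\ge|\{i:e\in Q_i\}|$. Hence

$$\sum_e c(e)u(e)\ \ge\ \sum_i c(Q_i). \tag{2}$$

For each $i$, choose a common vertex $z_i$ of $Q_i$ and $Q_{i+1}$. The path $Q_i$ starts at $i$ and visits both $z_{i-1}$ and $z_i$. Let $h_i$ be whichever of these it visits first. Then

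$$c(Q_i)\ \ge\ \mathrm{sp}(i,h_i)+\mathrm{sp}(z_{i-1},z_i)\ =\ \mathrm{sp}(i,h_i)+\mathrm{sp}(z_{i-1},h_i)+\mathrm{sp}(h_i,z_i).$$

Summing over $i$, shifting the index in the middle term, and applying the triangle inequality, we obtain

$$\sum_i c(Q_i)\ \ge\ \sum_i\big(\mathrm{sp}(i,h_i)+\mathrm{sp}(h_i,z_i)+\mathrm{sp}(z_i,h_{i+1})\big)\ \ge\ \Phi(\boldsymbol h).$$

Together with (2), this proves the first assertion. The second follows because the hubbed solution for a minimizer of $\Phi$ costs at most $\min\Phi$. ◀

This also completes the proof of Theorem 1.

## 4 Conclusion

The lower bound (2) uses only demands with entries in $\{0,1\}$. So the optimal cost for a cycle mask is unchanged if only the integral matchings of $H$ must be carried. This holds even for odd $k$, where their convex hull is strictly smaller than $\mathcal U$.

We have not addressed the separate result of [2] on tree masks of bounded degree. Nor have we addressed the question raised there of whether hubbed solutions remain optimal for a cycle with arbitrary bounds on terminals and pairs.
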